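# A Short Proof of the Asymptotic Optimality of RRT\*

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solovey, Janson, Schmerling, Frazzoli and Pavone (2020) proved that RRT\* is asymptotically optimal in probability for robustly feasible shortest-path problems in $\mathbb R^d$, when its connection radius is $\gamma(\log n/n)^{1/(d+1)}$ and $\gamma$ exceeds a problem-dependent threshold. We give a short, self-contained proof of this theorem. It consists of one observation about a single iteration and one application of Markov's inequality, and it works for every $\gamma>0$. As in the earlier proof, sampling is uniform, the steering parameter is fixed, and the target is treated as a final sample. The same argument shows that, almost surely, the upper limit of the solution cost is at most the robust optimum.

## I. Introduction

The RRT\* algorithm of Karaman and Frazzoli [1] is a standard tool for planning short collision-free paths. It grows a tree from random samples and improves the tree within a shrinking radius of each new vertex. Its appeal rests on asymptotic optimality: if the radius shrinks slowly enough, these local improvements produce a globally near-optimal path.

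Solovey et al. [2] found a gap in the original proof of this property. They supplied a new proof for the radius $\gamma(\log n/n)^{1/(d+1)}$, where $n$ is the number of samples, $d$ is the dimension, and $\gamma$ is sufficiently large. Lukyanenko and Soudbakhsh [3] later adapted the same method to non-Euclidean spaces. We know of no simpler proof in the literature.

*Contribution.* We prove the main theorem of [2] by placing one sequence of small balls along a near-optimal path and waiting for the samples to visit them in order. The expected wait is $O(n/\log n)$ iterations, so $n$ iterations suffice with probability tending to one. This removes the warm-up phase, the appeal to the completeness of RRT, the time windows, and the second family of balls used in [2]. It also removes the lower bound on $\gamma$.

The waiting argument is borrowed from the analysis of other tree planners. It goes back to LaValle and Kuffner [4], and the version closest to ours is the completeness proof for RRT by Kleinbort et al. [5], whose treatment of steering we also follow. It has been used to bound the cost of kinodynamic planners as well [6], [7]. The proofs in [4], [5], [7] use a number of regions that is independent of $n$. Our observation is that the argument can be run at the scale of the connection radius, where it handles steering, sample order and path length together.

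Section II fixes the setting, and Section III reviews the proof in [2]. Section IV contains our proof, and Section V concludes.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $|D|$ for Lebesgue measure, and $\mathcal B_\rho(x)$ for the closed ball of radius $\rho$ about $x$. The unit ball of $\mathbb R^d$ has volume $\zeta_d$. Logarithms are natural.

### A. Motion planning

A problem $(\mathcal F,s,t)$ consists of a measurable free space $\mathcal F\subseteq[0,1]^d$, with $d\ge2$, and a start and target $s,t\in\mathcal F$. A solution is a continuous path $\sigma:[0,1]\to\mathcal F$ from $s$ to $t$. Its cost $c(\sigma)$ is its length.

**Definition 1** (as in [2]). A solution $\sigma$ is *robust* if it has some *clearance* $\delta>0$, meaning that $\mathcal B_\delta(\sigma(\tau))\subseteq\mathcal F$ for all $\tau$. The problem is *robustly feasible* if it has a robust solution. The *robust optimum* $c^*$ is the infimum of the costs of robust solutions.

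The case $s=t$ is trivial, so we assume $s\ne t$, which gives $c^*>0$. For a robustly feasible problem $c^*$ is finite, because a sufficiently fine polygon inscribed in a robust path is robust.

### B. Algorithm

Let $X_1,X_2,\dots$ be independent uniform samples from $\mathcal F$. Fix a steering parameter $\eta>0$ and a constant $\gamma>0$, and let

$$r(k)=\gamma\left(\frac{\log k}{k}\right)^{\frac1{d+1}}.\tag{1}$$

Algorithm 1 is a condensed form of [2, Algorithm 2]. It maintains a tree with vertex set $V$, and $\mathrm{cost}(v)$ denotes the length of the current tree path from $s$ to $v$.

> **Algorithm 1** RRT\*$(s,t,n,r,\eta)$
>
> Start with $V=\{s\}$. For $j=1,\dots,n$:
>
> 1. *Sample.* Let $x_{\rm rand}=X_j$ if $j<n$, and $x_{\rm rand}=t$ if $j=n$.
> 2. *Steer.* Let $x_{\rm near}$ be a vertex nearest to $x_{\rm rand}$. Let $x_{\rm new}$ be the point of $\mathcal B_\eta(x_{\rm near})$ nearest to $x_{\rm rand}$.
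> 3. *Test.* If the segment $[x_{\rm near},x_{\rm new}]$ is not contained in $\mathcal F$, end the iteration.
> 4. *Find neighbors.* Let $X_{\rm near}$ be the set of $v\in V$ with $\|v-x_{\rm new}\|\le\min\{r(|V|),\eta\}$ and $[v,x_{\rm new}]\subseteq\mathcal F$.
> 5. *Connect.* Add $x_{\rm new}$ to $V$, with a parent $v\in X_{\rm near}\cup\{x_{\rm near}\}$ that minimizes $\mathrm{cost}(v)+\|v-x_{\rm new}\|$.
> 6. *Rewire.* For each $v\in X_{\rm near}$ in turn, make $x_{\rm new}$ the parent of $v$ if $\mathrm{cost}(x_{\rm new})+\|v-x_{\rm new}\|<\mathrm{cost}(v)$.
>
> Return the tree path $\sigma_n$ from $s$ to $t$. If $t\notin V$, set $c(\sigma_n)=\infty$.

**Remark 1.** Uniform sampling almost surely never makes the point $t$ a vertex, so some rule for reaching it is needed. The pseudocode in [2] leaves this rule implicit, and the proof there takes $t$ as the last sample of its chain [2, Lemma 4]. Step 1 makes this explicit. Remark 2 shows that the other customary rules work equally well.

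We discard the null event that some $x_{\rm rand}$ is already a vertex when it is drawn. We also record two elementary facts.

First, *the cost of a vertex never increases*. A rewiring lowers the costs of $v$ and its descendants and changes no others. It creates no cycle, since an ancestor of $x_{\rm new}$ fails the test in step 6.

Second, $(\log k)/k$ decreases for $k\ge3$ and has equal values at $2$ and $4$. Hence

$$r(k)\ge r(n)\qquad\text{whenever } n\ge4 \text{ and } 2\le k\le n.\tag{2}$$

## III. Previous optimality proof

### A. Review

Theorem 1 of [2] concerns a robustly feasible problem and parameters $\eta>0$, $\varepsilon,\mu\in(0,1)$ and $\theta\in(0,1/4)$. It states that $\Pr[c(\sigma_n)\le(1+\varepsilon)c^*]\to1$ for the radius (1), provided that

$$\gamma\ge(2+\theta)\left(\frac{(1+\varepsilon/4)c^*}{(d+1)\theta(1-\mu)}\cdot\frac{|\mathcal F|}{\zeta_d}\right)^{\frac1{d+1}}.\tag{3}$$

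The proof, which builds on the analysis of FMT\* [8], has four parts.

1. The first $\mu n$ iterations are set aside. The completeness of RRT [5] shows that, with high probability, later samples near a reference path are unaffected by steering.
2. The path is covered by balls of radius proportional to $r(n)$, and each ball is assigned a fixed window of iterations. A union bound, using (3), shows that with high probability every ball is hit during its window.
3. A second estimate shows that most members of a family of smaller concentric balls are also hit during their windows.
4. The length of the resulting chain is bounded by distinguishing three types of edges, according to how many endpoints lie in small balls.

### B. The role of fixed windows

Small balls are needed to keep the chain short. For a given $\gamma$, however, sufficiently small balls are missed too often for a union bound over the windows. The large balls are there to bridge these misses.

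If we instead wait at each small ball until it is hit, no ball is missed. A long wait at one ball is offset by short waits at others, and only the total matters. Moreover, each awaited sample lands next to a vertex that is already in the tree. Steering therefore leaves it in place, and no warm-up is required.

## IV. A shorter proof

The following statement contains [2, Theorem 1], since it allows every positive $\gamma$ and $\varepsilon$.

**Theorem 1.** *Let $(\mathcal F,s,t)$ be robustly feasible, and fix any $\eta,\gamma,\varepsilon>0$. Then Algorithm 1 with the radius (1) satisfies*

$$\lim_{n\to\infty}\Pr[c(\sigma_n)\le(1+\varepsilon)c^*]=1.$$

We will divide the budget $(1+\varepsilon)c^*$ equally among $M$ hops, each of length at most $r(n)$. The next claim handles one hop. Its first half is the nearest-neighbor argument of [5, Lemma 1], and its second half corresponds to [2, Claim 1].

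**Claim 1.** *Let $n\ge4$ and $0<\ell\le\min\{r(n),\eta\}$. Suppose that one of the $n$ iterations starts with a vertex $v$ of cost at most $a$, and that its sample $x$ satisfies $\|x-v\|\le\ell$ and $\mathcal B_\ell(x)\subseteq\mathcal F$. Then, from the end of this iteration onward, $x$ is a vertex of cost at most $a+\ell$.*

*Proof.* We have $\|x-x_{\rm near}\|\le\|x-v\|\le\ell\le\eta$, so $x_{\rm new}=x$. Both $[x_{\rm near},x]$ and $[v,x]$ lie in $\mathcal B_\ell(x)\subseteq\mathcal F$. In particular, $x$ passes the test in step 3.

If $|V|=1$ then $v=x_{\rm near}$. Otherwise $2\le|V|\le n$ in step 4, and (2) gives $v\in X_{\rm near}$. In both cases $v$ is a candidate parent in step 5, so $x$ enters the tree with cost at most $a+\ell$. This cost never increases. ∎

### A. Proof of Theorem 1

*The balls.* Put $C=(1+\varepsilon)c^*$. Since $C>c^*$, we can fix a robust solution $\sigma$ of length $L<C$, with clearance $\delta>0$. Take $n\ge4$ so large that $r(n)\le\min\{\eta,\delta/2\}$, and set

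$$M=\left\lceil\frac{C}{r(n)}\right\rceil,\qquad \ell=\frac CM\le r(n),\qquad \rho=\frac{C-L}{2M}.$$

Let $s=x_0,x_1,\dots,x_M=t$ divide $\sigma$ into arcs of length $L/M$, and let $B_i=\mathcal B_\rho(x_i)$. For all $y\in B_{i-1}$ and $y'\in B_i$,

$$\|y-y'\|\le\frac LM+2\rho=\ell\qquad\text{and}\qquad\mathcal B_\ell(y')\subseteq\mathcal F,\tag{4}$$

where the inclusion holds because $\ell+\rho\le2\ell\le\delta$. In particular, a uniform sample falls in $B_i$ with probability $p=\zeta_d\rho^d/|\mathcal F|$.

*The wait.* Using the infinite sequence $X_1,X_2,\dots$, define $T_0=0$ and

$$T_i=\min\{j>T_{i-1}:X_j\in B_i\},\qquad 1\le i<M.$$

The event $T_{i-1}=k$ depends only on $X_1,\dots,X_k$. Hence the waits $T_i-T_{i-1}$ are independent geometric variables of mean $1/p$. By Markov's inequality, the total wait $T=T_{M-1}$ satisfies

$$\Pr[T\ge n]\le\frac{M}{np}=\frac{2^d|\mathcal F|}{\zeta_d(C-L)^d}\cdot\frac{M^{d+1}}{n}=O\!\left(\frac1{n\,r(n)^{d+1}}\right).\tag{5}$$

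This tends to $0$, because $n\,r(n)^{d+1}=\gamma^{d+1}\log n$.

*The cost.* Suppose that $T<n$. Let $y_0=s$, let $y_i=X_{T_i}$ for $1\le i<M$, and let $y_M=t$. Then $y_i\in B_i$ for every $i$, and the algorithm samples $y_1,\dots,y_M$ in this order. The root $y_0$ has cost $0$. By (4), Claim 1 and induction, each $y_i$ is a vertex of cost at most $i\ell$ from the end of its iteration onward. Therefore $c(\sigma_n)\le M\ell=C$. ∎

### B. Consequences of the proof

Applying Markov's inequality to an exponential of $T$ gives an almost-sure guarantee, which is the mode of convergence considered in [1].

**Corollary 1.** *Under the assumptions of Theorem 1, for all sufficiently large $n$,*

$$\Pr[c(\sigma_n)>(1+\varepsilon)c^*]\le e^{-c^*/r(n)}.$$

*Consequently, $\limsup_{n\to\infty}c(\sigma_n)\le c^*$ almost surely.*

*Proof.* Let $z=(1-p/2)^{-1}$. A geometric variable $W$ of mean $1/p$ has $\mathbb E[z^W]=p/(z^{-1}-1+p)=2$. By independence $\mathbb E[z^T]=2^{M-1}$, so

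$$\Pr[T\ge n]\le2^{M-1}(1-p/2)^n\le e^{M-np/2}.$$

By (5), $np\ge4M$ for large $n$, and the bound is then at most $e^{-M}\le e^{-c^*/r(n)}$. This is summable in $n$. The second assertion follows from the Borel–Cantelli lemma, applied with $\varepsilon=1,\frac12,\frac13,\dots$ ∎

**Remark 2** (Other rules for the target). Submitting $t$ after $n$ random iterations, rather than $n-1$, only shifts the index. If the goal is a fixed ball about $t$, then $t$ need not be submitted at all, since $y_{M-1}$ lies in that ball for large $n$.

Finally, consider goal biasing. Here each iteration independently draws $t$ with a fixed probability $q\in(0,1)$, and such draws are ignored once $t\in V$. Define $T_1,\dots,T_{M-1}$ using the uniform draws only, and let $T_M$ be the time of the next draw of $t$. Then $\mathbb E[T_M]\le M/((1-q)p)+1/q=o(n)$, so $T_M\le n$ with probability tending to one. The induction is unchanged up to $y_{M-1}$. If $t$ is already a vertex when $y_{M-1}$ is added, then $t\in X_{\rm near}$ by (2) and (4), and step 6 ensures $\mathrm{cost}(t)\le M\ell$. Otherwise Claim 1 gives the same bound in iteration $T_M$.

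**Remark 3** (Other radii). The proof of Theorem 1 uses only three properties of the radius: inequality (2) for large $n$, $r(n)\to0$, and $n\,r(n)^{d+1}\to\infty$. The theorem holds for every radius with these properties, so the logarithm in (1) is not essential.

## V. Conclusion

We derived the optimality theorem of [2] from the expected time needed to sample a sequence of balls in order. The argument holds for every $\gamma>0$, so the radius can be chosen without knowledge of $c^*$, $|\mathcal F|$ or $\varepsilon$. It also shows where the exponent comes from: there are on the order of $1/r$ balls, and each takes on the order of $1/r^d$ iterations to hit. It does not decide the question, raised in [2], of whether the exponent $1/d$ of [1] suffices.
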